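# THREE RUNS OF ONE LEARNER: A SHORT PROOF OF THE MINIMAX LAW FOR STOCHASTIC REPLAY

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner under stochastic replay receives the true label with probability $\rho$ and otherwise a sample from one of its own earlier predictors. Anonymous (2026) determined the minimax loss for $K$ thresholds, every $\rho$, and horizons $T\le K^{1/2-\varepsilon}$. We give a short, self-contained proof of that theorem in full, with explicit constants. The main simplification is in the lower bound for randomized improper learners. We run the learner against two fixed targets and apply the pigeonhole principle to each run. This locates an interval on which, in a third run, the learner submits one predictor near zero and one near one while learning nothing about the target's position in the interval. Replaying the pair simulates independent label noise. The result is a single inequality for the learner's loss, from which every audit regime follows.

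## 1 Introduction

A model that labels its own future training data can make later mistakes harder to detect. Dmitriev et al. (2026) formalized this through an adversary that replays the learner's earlier hypotheses. Anonymous (2026) added probability-valued predictions and random truthful audits. Their main result, Theorem 3.1, gives the minimax loss for thresholds at every audit rate. At $\rho=1/2$ the loss has order $\min\{T,T^{2/3}(\log K)^{1/3}\}$.

The difficult half is the lower bound. An adversary must obtain two opposite, nearly deterministic predictors from the learner without giving away the target. The original proof draws the target using two truncated geometric clocks and computes their hazard rates in a game with extra messages to the learner. Random decoy queries control improper predictors on average, which leads to a separate good event at each level of a search tree. Three ranges of $\rho$ and two ranges of $T$ are then treated in turn. *Can the two predictors be obtained directly from the learner's worst-case guarantee?*

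They can. We keep the plan of Anonymous (2026): clip for the upper bound, and use two nested sweeps followed by a tree search for the lower bound. Our proof differs in three ways.

1. **The pigeonhole principle finds the two predictors.** The interval and the two rounds are deterministic, so there are no clocks, hazard rates, or extra messages. Querying the learner's worst point in each block controls an improper predictor on the whole block, so there are no decoys or levelwise events (Lemma 3.3).
2. **One inequality covers all audit rates.** For every $\rho$, the pair simulates a binary symmetric channel. One testing estimate then bounds the learner's loss in terms of itself, for every $T\ge2$ in the theorem's range (Proposition 3.5).
3. **The upper bound uses the same noise level.** Clipping turns replay into bounded label noise, where the classical weighted-majority analysis takes a few lines (Proposition 3.2).

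## 2 Model and Objective

We use the model of Anonymous (2026) without change.

**Predictors.** For $K\ge2$, let $\mathcal X=[K-1]$ and $h_a(x)=\mathbf 1\{x\ge a\}$ for cutoffs $a\in[K]$. Thus $h_1\equiv1$ and $h_K\equiv0$. A predictor is a function $p:\mathcal X\to[0,1]$. A *proper* learner uses only convex combinations of the $h_a$. An *improper* learner may use any predictor.

**Protocol.** The parameters $K,T,\rho$ are known. A target cutoff $a^*$ is fixed in advance, independently of the learner's private seed $U$. Round $t\in[T]$ has three steps.

1. The learner submits $p_t$, a function of $U$ and the *transcript* $(p_k,x_k,Y_k)_{k<t}$.
2. The adversary sees $a^*$, the transcript, and $p_t$, but not $U$. It chooses a query $x_t$ and, if $t\ge2$, a source $S_t<t$. It may randomize.
3. The learner sees only $x_t$ and a bit $Y_t$. Writing $y_t^*=h_{a^*}(x_t)$, we have $Y_1=y_1^*$. For $t\ge2$, an independent audit sets $Y_t=y_t^*$ with probability $\rho$. Otherwise $Y_t$ is a fresh $\mathrm{Bern}(p_{S_t}(x_t))$ sample.

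Given the past, the query, and the source, the feedback in a round $t\ge2$ is therefore wrong with probability

$$(1-\rho)\,|p_{S_t}(x_t)-y_t^*|. \tag{1}$$

**Objective.** The loss is $L_T=\sum_{t\le T}|p_t(x_t)-y_t^*|$. A learner's *worst-case loss* is the supremum of $\mathbb EL_T$ over targets and adversaries. Its infimum over proper learners is $\mathcal R_T(K,\rho)$, and its infimum over all learners is $\mathcal R_T^{\rm imp}(K,\rho)$.

**Notation.** Put $s=\log K$ (natural logarithm), $\Delta=2\rho-1$, $z_+=\max\{z,0\}$, and $z_-=(-z)_+$. A positive number divided by zero is $+\infty$.

## 3 The Minimax Law for Hidden Replay

### 3.1 The Law with Explicit Constants

Define

$$M=\min\Big\{T^{2/3}s^{1/3},\ \frac{s}{\Delta_+^2}\Big\},\qquad r_\rho(T,K)=\min\{T,\ \Delta_-T+M\}. \tag{2}$$

**Theorem 3.1** (Minimax law of Anonymous, 2026)**.** *Let $\varepsilon\in(0,1/2)$, $K\ge2$, and $\rho\in[0,1]$. If $1\le T\le K^{1/2-\varepsilon}$, then*

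$$\frac{\varepsilon}{64}\,r_\rho(T,K)\le\mathcal R_T^{\rm imp}(K,\rho)\le\mathcal R_T(K,\rho)\le3\,r_\rho(T,K).$$

*If $1\le T\le\lfloor\log_2K\rfloor$, both values equal $T/2$, whether or not $T\le K^{1/2-\varepsilon}$.*

*Remark* 3.1 (**The three regimes**). For $\rho>1/2$, Eq. (2) reads $\min\{T,T^{2/3}s^{1/3},s/(2\rho-1)^2\}$. For $\rho=1/2$ it reads $\min\{T,T^{2/3}s^{1/3}\}$. For $\rho<1/2$ it reads $\min\{T,(1-2\rho)T+T^{2/3}s^{1/3}\}$. These are exactly the three cases of the original statement.

### 3.2 Why the Two Bounds Meet

By Eq. (1), a source that errs with probability $1-\alpha$ corrupts the feedback with probability $(1-\gamma(\alpha))/2$, where

$$\gamma(\alpha)=1-2(1-\rho)(1-\alpha)=\Delta+(1-\Delta)\alpha. \tag{3}$$

By paying $\alpha$ per round, the learner can keep the noise at or below this level. If it pays much less, the adversary can impose this level.

**Clipping caps the noise.** A learner whose predictions stay in $[\alpha,1-\alpha]$ never creates a worse source. Appendix A turns this into the following bound.

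**Proposition 3.2** (Upper bound)**.** *If $\alpha\in[0,1/2]$ and $\gamma(\alpha)>0$, then $\mathcal R_T(K,\rho)\le\alpha T+2s/\gamma(\alpha)^2$.*

**An accurate learner supplies both extremes.** The next lemma is the main step.

**Lemma 3.3** (Two extreme predictors)**.** *Let $m,d\ge1$ be integers with $2m-1\le T$ and $m^22^d\le K-1$. Fix any learner, with worst-case loss $R$. There are a deterministic interval $B\subseteq\mathcal X$ of $2^d$ integers, deterministic rounds $i\le\tau\le2m-1$, and an adversary for rounds $1,\dots,\tau$ such that:*

*(a) the joint law of $U$ and the transcript through round $\tau$ is the same for all targets in $B$;*

*(b) under this law, $D=\max_{x\in B}p_i(x)+\max_{x\in B}(1-p_\tau(x))$ satisfies $\mathbb ED\le2R/m$.*

*Remark* 3.2 (**Where the predictors come from**). Sweep $m$ blocks from left to right with the target beyond all of them. Some round costs at most $R/m$ in expectation, so that round's predictor is low on its block. In a second run, put the target at the left end of this block. Repeat the first sweep until it reaches the block, then sweep the block's $m$ sub-blocks from right to left. Some predictor is high on its sub-block. In a third run, any target in this sub-block reproduces the labels that led to both predictors. Appendix B.1 gives the proof.

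**The two extremes simulate label noise.** When $D\le\alpha$, mixing $p_i$ and $p_\tau$ gives replay any error probability in $[\alpha,1-\alpha]$, at every query in $B$. What remains is a standard problem without replay.

**Lemma 3.4** (Bisection under label noise)**.** *Let the target be uniform on an interval $B\subseteq\mathcal X$ of $2^d$ cutoffs, where $d\ge1$. Suppose each feedback bit is the true label flipped independently with probability $(1-\gamma)/2$, where $\gamma\in[0,1]$. For every $n\ge1$, an adversary querying in $B$ can force expected loss at least $\frac18\min\{n,d/\gamma^2\}$ in $n$ rounds.*

Appendix B.2 proves this lemma, and Appendix B.3 combines the two.

**Proposition 3.5** (Self-bounding inequality)**.** *Let $T\ge2$ and $d\ge1$ be integers with $T^22^d\le2K$. For every $\rho\in[0,1]$, the worst-case loss $R$ of any learner satisfies*

$$R\ge\min\Big\{\frac T{64},\ \frac{d}{16\,(\Delta+32R/T)_+^2}\Big\}. \tag{4}$$

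*Remark* 3.3 (**Reading off the rate**). Suppose $R<T/64$. The denominator in Eq. (4) must be positive, which gives the term $\Delta_-T$. Depending on which summand in the denominator is larger, we also get $R\gtrsim d/\Delta^2$ or $R^3\gtrsim dT^2$. The horizon condition permits $d\ge2\varepsilon s$. Appendix C records the constants.

## 4 Related Work

**Replay.** Dmitriev et al. (2026) introduced the replay adversary. Their lower bounds use monotone sweeps and *trap regions*, which consist of unresolved points where the learner has already predicted both labels. Lemma 3.3 produces an approximate trap region. Theorem 3.1 is due to Anonymous (2026), whose proof is the only earlier one we know. From that paper we take clipping, the nested blocks swept in opposite directions, and the mixing of two stored sources along a search tree. Our Appendices B and C replace the improper lower bound in its Appendix V and the supporting arguments in its Appendices C and P. We do not reprove its other results, such as those on early queries, bounded replay age, or disclosure.

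**Online learning with noisy labels.** Ben-David et al. (2009, Theorem 15) showed that exponential weights makes $O(\log|\mathcal H|/\gamma^2)$ expected mistakes when labels are flipped with probability at most $(1-\gamma)/2$. Appendix A proves a version of their bound and adds the cost of clipping. Wu et al. (2023) give upper and lower bounds for general noise in terms of a Hellinger gap. Lemma 3.4 is a routine combination of the mistake tree of Littlestone (1988) with Le Cam's two-point inequality (see Tsybakov, 2009, Chapter 2). We claim no novelty for these noisy-label bounds and prove both for completeness.

## 5 Conclusion

The minimax law for hidden replay reduces to online learning with label noise, at a noise level set by the learner's own loss. Clipping gives one direction of the reduction. Two applications of the pigeonhole principle give the other, for proper and improper learners alike.

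## Reproducibility Statement

Appendices A–C contain the entire proof. They invoke no result from the cited papers.

## A Proof of the Upper Bound

We prove Proposition 3.2. Write $\gamma=\gamma(\alpha)$. Start with uniform weights $w_1$ on $[K]$. After round $t$, multiply by $1+\gamma$ the weight of each cutoff $a$ with $h_a(x_t)=Y_t$, and normalize to obtain $w_{t+1}$. Submit

$$p_t=\alpha h_1+\alpha h_K+(1-2\alpha)\sum_aw_t(a)h_a.$$

This predictor is proper and takes values in $[\alpha,1-\alpha]$. Its loss is at most $\alpha+e_t$, where $e_t$ is the total weight of the cutoffs that mislabel $x_t$. The update gives

$$\frac{w_t(a^*)}{w_{t+1}(a^*)}=1+e_t(\xi_t-1),\qquad \xi_t=\begin{cases}(1+\gamma)^{-1},&Y_t=y_t^*,\\ 1+\gamma,&Y_t\ne y_t^*.\end{cases}$$

Condition on the past, the query, and the source. The feedback is wrong with probability at most $(1-\rho)(1-\alpha)=(1-\gamma)/2$. This follows from Eq. (1) for $t\ge2$ and is trivial for $t=1$. The conditional mean of $\xi_t$ is thus at most

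$$\frac{1+\gamma}2\cdot\frac1{1+\gamma}+\frac{1-\gamma}2\,(1+\gamma)=1-\frac{\gamma^2}2.$$

Using $\log(1+z)\le z$ and summing over $t$,

$$\frac{\gamma^2}2\sum_{t\le T}\mathbb Ee_t\le\mathbb E\log\frac{w_{T+1}(a^*)}{w_1(a^*)}\le s.$$

Hence $\mathbb EL_T\le\alpha T+2s/\gamma^2$. ∎

## B Proof of the Lower Bound

### B.1 Three runs of one learner

We prove Lemma 3.3. A *script* is a list of at most $T$ pairs $(X_t,b_t)$, with $\varnothing\ne X_t\subseteq\mathcal X$ and $b_t\in\{0,1\}$. In round $t$, its adversary queries the smallest $x\in X_t$ that maximizes $|p_t(x)-b_t|$. Once the list ends, it queries $1$. From round two on, it always replays $p_1$.

A target $a$ *fits* the script if $h_a\equiv b_t$ on $X_t$ for every entry. The loss in a scripted round is then $\max_{X_t}|p_t-b_t|$. Moreover:

> $(*)$ Suppose two scripts share their first $k$ entries, and each is run with a target that fits it. Then $U$ and the transcript through round $k$ have the same joint law in both runs. In particular, $p_{k+1}$ has the same law in both.

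This follows by induction on the round. The seed and the earlier transcript determine $p_t$. The entry $(X_t,b_t)$ then determines $x_t$, and the law of $Y_t$ depends only on $b_t$ and $p_1(x_t)$.

**Run 1.** Partition $[m^22^d]\subseteq\mathcal X$ into equal intervals $A_1,\dots,A_m$, numbered from left to right. The target $K$ fits

$$(A_1,0),\dots,(A_m,0).$$

These $m$ rounds have total expected loss at most $R$. So some $i\in[m]$ satisfies $\mathbb E\max_{A_i}p_i\le R/m$ in this run.

**Run 2.** Partition $A_i$ into intervals $B_1,\dots,B_m$ of size $2^d$, numbered from right to left. The target $\min A_i$ fits

$$(A_1,0),\dots,(A_{i-1},0),\ (B_1,1),\dots,(B_m,1),$$

which has at most $2m-1$ entries. Its last $m$ entries cost at most $R$ in expectation. So for some $j\in[m]$, the round $\tau=i-1+j$ satisfies $\mathbb E\max_{B_j}(1-p_\tau)\le R/m$ in this run.

**Run 3.** Put $B=B_j$. It lies to the right of $A_1,\dots,A_{i-1}$, to the left of $B_1,\dots,B_{j-1}$, and inside $[K-1]$. Therefore every target in $B$ fits the $\tau$-entry script

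$$(A_1,0),\dots,(A_{i-1},0),\ (B_1,1),\dots,(B_{j-1},1),\ (\{K-1\},1).$$

Use this script's adversary. Part (a) is $(*)$ with $k=\tau$. The script shares its first $i-1$ entries with Run 1 and its first $\tau-1$ entries with Run 2. By $(*)$, $p_i$ has the same law as in Run 1, and $p_\tau$ has the same law as in Run 2. Adding the two bounds gives (b).

The indices $i,j$ were chosen from expectations. They depend on the learner's strategy but not on its seed, so all three adversaries are legal. ∎

### B.2 Bisection under label noise

*Bisection* of an interval of $2^d$ cutoffs has $d$ levels. At each level, the query is the largest element of the left half of the current interval. Its label is one exactly when the target lies in that half. The next level uses the half containing the target. For a uniform target, the $d$ labels are independent fair bits, and each query is determined by the earlier labels.

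To prove Lemma 3.4, we may condition on the learner's seed. Bisect $B$, repeating each query $q=\lceil\min\{n,\gamma^{-2}\}\rceil$ times, until the levels or the rounds run out. This takes $\min\{n,dq\}\ge\min\{n,d/\gamma^2\}$ rounds. It suffices to show that these rounds cost at least $1/8$ each on average.

Fix a level and condition on the labels and feedback of all earlier levels. The current label $b$ is fair. After $k$ repetitions, the learner's next prediction at the query is a function $f$ of the $k$ new feedback bits. Let $P_b$ be the law of those bits. The expected loss of the prediction is

$$\frac12\sum\big(P_0f+P_1(1-f)\big)\ge\frac12\sum\min\{P_0,P_1\}\ge\frac14\Big(\sum\sqrt{P_0P_1}\Big)^2=\frac{(1-\gamma^2)^k}4\ge\frac{1-k\gamma^2}4,$$

with sums over $\{0,1\}^k$. The second inequality is Cauchy–Schwarz, using $P_0P_1=\min\{P_0,P_1\}\max\{P_0,P_1\}$ and $\sum\max\{P_0,P_1\}\le2$. The equality holds because each independent bit contributes a factor $\sqrt{1-\gamma^2}$ to the sum.

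In a complete or truncated level, the average value of $k\gamma^2$ is at most $(q-1)\gamma^2/2\le1/2$. The average loss per round is therefore at least $1/8$. ∎

### B.3 The self-bounding inequality

We prove Proposition 3.5. Put $\alpha=16R/T$. If $\alpha>1/2$, then $R>T/32$ and Eq. (4) holds. So assume $\alpha\le1/2$, and put $\gamma=\gamma(\alpha)_+$.

Take $m=\lceil T/4\rceil$. Since $T\ge2$, we have $m\le T/2$ and $2m-1\le(T+1)/2\le3T/4$. Also $m^22^d\le K/2\le K-1$, so Lemma 3.3 applies. Draw the target uniformly from its interval $B$ before play, and run its adversary through round $\tau$. At least $T/4$ rounds remain.

By (b), $\mathbb ED\le8R/T=\alpha/2$. Markov's inequality gives $\mathbb P(D\le\alpha)\ge1/2$; if $\alpha=0$, then $D=0$ almost surely. The adversary can compute $D$ from the transcript. If $D>\alpha$, it continues arbitrarily.

Suppose $D\le\alpha$. At any query in $B$, whatever its label, one of $p_i,p_\tau$ errs with probability at most $\alpha$ and the other with probability at least $1-\alpha$. By Eq. (1), randomizing between these two sources can make the feedback wrong with any probability in

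$$\big[(1-\rho)\alpha,\ (1-\rho)(1-\alpha)\big].$$

The left endpoint is at most $1/2$. The interval therefore contains $\min\{1/2,(1-\rho)(1-\alpha)\}=(1-\gamma)/2$. The adversary chooses this value in every remaining round. The source is hidden and drawn afresh, so the learner sees true labels flipped independently with probability $(1-\gamma)/2$.

By (a), the target is still uniform on $B$ given $U$ and the transcript through round $\tau$. Apply Lemma 3.4 conditionally on these, on the event $\{D\le\alpha\}$. Since $R$ bounds the expected loss for each target, it also bounds the average over targets, and

$$R\ge\frac12\cdot\frac18\min\Big\{\frac T4,\ \frac d{\gamma^2}\Big\}.$$

Finally, Eq. (3) gives $\gamma\le(\Delta+2\alpha)_+=(\Delta+32R/T)_+$. ∎

## C Derivation of Theorem 3.1

**The exact value.** The proper predictor $(h_1+h_K)/2$ loses $1/2$ in every round, so $\mathcal R_T^{\rm imp}\le\mathcal R_T\le T/2$ always. If $2^T\le K$, draw the target uniformly from $[2^T]$, bisect with one round per level, and always replay $p_1$. Then $p_t$ and $x_t$ depend only on the earlier labels and on randomness independent of the target. The label $y_t^*$ is a fair bit independent of them. Every learner therefore loses $1/2$ per round in expectation, and both values equal $T/2$.

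**The upper bound.** Put $\beta=(s/T)^{1/3}$ and $\alpha=\Delta_-+\beta$. If $\alpha\le1/2$, then $\gamma(\alpha)=\alpha+\Delta(1-\alpha)\ge\beta$, and Proposition 3.2 gives

$$\mathcal R_T\le\alpha T+2s/\beta^2=\Delta_-T+3T^{2/3}s^{1/3}.$$

If $\alpha>1/2$, the same bound follows from $\mathcal R_T\le T/2$. When $\Delta>0$, Proposition 3.2 with $\alpha=0$ also gives $\mathcal R_T\le2s/\Delta^2$. Together with $\mathcal R_T\le T/2$, these bounds yield $\mathcal R_T\le3r_\rho(T,K)$.

**The lower bound.** The exact value covers $T=1$. For $2\le T\le K^{1/2-\varepsilon}$, take $d=\lceil2\varepsilon\log_2K\rceil$. Then $T^22^d\le2K$ and $d\ge2\varepsilon s$. Let $R$ be the worst-case loss of any learner. If $R\ge T/64$, we are done. Otherwise Proposition 3.5 gives

$$g:=\Delta+32R/T>0,\qquad Rg^2\ge\varepsilon s/8.$$

The first inequality gives $R\ge\Delta_-T/32$. Since $g\le2\Delta_+$ or $g\le64R/T$, the second gives

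$$R\ge\frac{\varepsilon s}{32\,\Delta_+^2}\qquad\text{or}\qquad R\ge\frac{(\varepsilon sT^2)^{1/3}}{32}.$$

In either case $R\ge\varepsilon M/32$. Averaging this with $R\ge\Delta_-T/32$,

$$R\ge\frac{\Delta_-T+\varepsilon M}{64}\ge\frac{\varepsilon}{64}\,r_\rho(T,K).\qquad∎$$
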